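# Active Context Sampling for Convex Reward Classes: Optimal One-Batch Designs and the Price of Batching

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter who can choose contexts as well as actions must often choose all of them before any reward arrives. We study this problem for every bounded reward class that is convex and symmetric. We prove that the minimax simple regret of one batch of $T$ samples equals the value of a convex design problem, up to a factor $O(\log T)$. A dual formula shows that choosing contexts replaces an average over contexts by a maximum. We then determine the worst-case cost of batching. Whatever regret a fully adaptive algorithm guarantees with $T$ samples, one batch of $T^2$ samples guarantees up to an absolute constant. Up to logarithms, the square is necessary even with two actions and $\Omega(T/\log^2T)$ batches. Without convexity, or without symmetry, the cost can be exponential. The characterization and the square law have no dependence on the dimension or on the numbers of contexts and actions.

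## 1 INTRODUCTION

Trials and surveys are often run to learn a personalized decision rule. The experimenter may control who is recruited, but outcomes can take months to observe, so the experiment has to be planned in advance.

We model this as a contextual bandit with a finite context set $\mathcal X$, a set $\mathcal A$ of $K$ actions, and a known deployment distribution $p\in\Delta^{\mathcal X}$. Querying a pair $z=(x,a)$ returns $f(z)$ plus noise, where $f$ is unknown. The value and the simple regret of a policy $\pi\in\Pi:=\mathcal A^{\mathcal X}$ are
$$V_f(\pi)=\mathbb E_{x\sim p}f(x,\pi(x)),\qquad R_f(\pi)=\max_{\pi'}V_f(\pi')-V_f(\pi).$$

Brunskill, Karmarkar and Li (2026) studied *active context sampling* for linear $f$. They draw one batch from the solution of a semidefinite program, and their regret bound improves on passive bounds by up to a factor $\sqrt d$. They leave richer reward models open. For such models it is unclear what should replace their design objective, and how much is lost by committing to one batch. We therefore ask:

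> *For a general reward class, what is the best experiment that can be planned in advance, and how far behind a sequential experiment can it fall?*

We answer this for all bounded convex symmetric classes. These include linear rewards under any norm constraint, such as the $\ell_1$ and nuclear norms. They also include kernel, Hölder and Besov balls, two-layer networks with bounded total output weight, and any of these with bounded misspecification.

**Contributions.**

- We give a convex program whose value is the one-batch minimax regret up to $O(\log T)$, for every instance and every budget (Theorem 4.4).
- We derive a dual formula that determines, up to logarithms, how much choosing contexts helps a one-batch learner (Theorem 5.1).
- We prove that batching costs at most a square in sample size (Theorem 6.1), and that almost linearly many batches cannot reduce the exponent (Theorem 6.4).

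## 2 RELATED WORK

An instance is a tuple $(\mathcal X,\mathcal A,p,\mathcal F)$. Unless stated otherwise, $\mathcal F\subseteq[-1,1]^{\mathcal X\times\mathcal A}$ is nonempty, closed, convex and symmetric ($\mathcal F=-\mathcal F$), and the noise is independent $\mathcal N(0,1)$.

A $B$-batch algorithm makes its queries in at most $B$ groups and sees the rewards after each group. It may randomize and may choose the group sizes adaptively. Let
$$\mathsf R^B(T)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\,R_f(\hat\pi)$$
be the minimax regret with $T$ queries in $B$ batches, and write $\mathsf R^{\rm ad}(T)=\mathsf R^T(T)$. The subscript "pas" means that the contexts are drawn i.i.d. from $p$ and the learner chooses only actions.

**Planning and choosing contexts.** Zanette et al. (2021) plan passive experiments for linear rewards. Pacchiano, Lee and Brunskill (2023) extend passive planning to general classes, with bounds that depend on the eluder dimension or the number of actions. They also show that planning can be much worse than adaptive learning. For tabular rewards, Shahverdikondori, Etesami and Kiyavash (2026) find the active and passive minimax rates, and show that contexts need not be chosen adaptively. Maiti, Xu and Jamieson (2026) characterize fixed designs for $\varepsilon$-best-arm identification in linear bandits by a Gaussian width, and construct an action set on which adaptivity gains a polynomial factor. Katz-Samuels et al. (2020) and Li et al. (2022) give gap-dependent guarantees, which we do not pursue.

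**General characterizations.** The closest result in bandit theory is that of Chen et al. (2024). For convex model classes, they determine the *adaptive* sample complexity up to a square, using a decision-estimation coefficient and a fractional covering number; see also Hanneke and Wang (2025). Their algorithm is fully sequential. Theorem 6.1 uses analogues of these two quantities in a single batch, and Theorem 4.4 removes the square from the characterization of one-batch learning.

In estimation, metric entropy determines minimax rates when the loss matches the metric of the observations (Yang and Barron, 1999; Neykov, 2023). Here the sampling and deployment distributions can be unrelated. For such indirect observations, near-optimal procedures are known for a single linear functional (Donoho, 1994) and for special families of convex sets (Juditsky and Nemirovski, 2020).

**Adaptivity in numerical analysis.** For deterministic algorithms with exact observations, adaptivity improves the error of a linear problem on a convex symmetric set by at most a factor of two (Bakhvalov, 1971; Gal and Micchelli, 1980). This fails for randomized algorithms (Heinrich, 2024); see Krieg, Novak and Ullrich (2024) for general bounds. We borrow from this literature the idea of running an adaptive algorithm on the zero function.

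**Techniques.** Our one-batch lower bounds are the standard data-processing argument. Our algorithm combines the duality behind Donoho's estimator, Catoni's (2012) robust mean, and PAC-Bayesian chaining in the spirit of Audibert and Bousquet (2007). The adaptive algorithm for our hard instance uses hashing followed by search, as in sparse recovery (Indyk, Price and Woodruff, 2011).

## 3 APPROACH OVERVIEW

We turn the simplest lower-bound argument into a design objective, and then show that the objective can be attained.

**Notation.** For a design $w\in\Delta^{\mathcal X\times\mathcal A}$, let $\langle f,g\rangle_w=\mathbb E_{z\sim w}f(z)g(z)$ and $\|f\|_w^2=\langle f,f\rangle_w$. For $P\in\Delta^\Pi$, the symbols $V_f(P)$ and $R_f(P)$ denote averages over $\pi\sim P$. Logarithms are natural unless a base is shown.

When an algorithm runs on mean rewards $f$, we write $P_f$ for the law of its output and $w_f$ for the expected empirical distribution of its queries. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) and data processing give the following.

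**Lemma 3.1 (Divergence bound).** For every active or passive algorithm with $T$ queries, and all $f,f'$,
$$\mathrm{KL}(P_f\|P_{f'})\le\tfrac T2\|f-f'\|_{w_f}^2 .$$

For a one-batch algorithm, $w_f=w$ does not depend on $f$. Its output under $f$ is therefore within divergence $\frac T2\|f\|_w^2$ of its output $Q=P_0$ on pure noise. We keep this constraint and discard everything else about the algorithm.

**Definition 3.2 (Design value).** For real $T>0$,
$$\mathcal D_T=\min_{w\in\Delta^{\mathcal X\times\mathcal A},\ Q\in\Delta^\Pi}\ \ \sup_{f\in\mathcal F}\ \ \min\Big\{R_f(P):\ \mathrm{KL}(P\|Q)\le\tfrac T2\|f\|_w^2\Big\}.\tag{1}$$
The value $\mathcal D_{T,\rm pas}$ is defined in the same way, with the context marginal of $w$ required to equal $p$.

For each $f$, the constraint defines a compact convex set of triples $(P,w,Q)$. Hence the objective is convex and lower semicontinuous in $(w,Q)$, and both minima are attained. Lemma 3.1 gives $\mathsf R^1(T)\ge\mathcal D_T$.

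The converse is not evident. Program (1) compares $f$ only with the zero function, and it allows $P$ to be chosen with knowledge of $f$. The next section shows that, for convex symmetric classes, this knowledge is worth at most a logarithmic factor.

## 4 MAIN RESULT

Fix $(w,Q)$ and let $M_k=\{P:\mathrm{KL}(P\|Q)\le k\}$. We use (1) one signal strength at a time.

**Definition 4.1.** A triple $(s,k,\varepsilon)$ with $s>0$ is a *rung* if every $f\in\mathcal F$ with $\|f\|_w^2\le s$ has some $P\in M_k$ with $R_f(P)\le\varepsilon$. A *ladder* is a sequence of rungs $(s_j,k_j,\varepsilon_j)_{j=0}^J$ with $k_0=0$ and $s_J\ge1$.

In a rung, $P$ depends on $f$. The next lemma removes that dependence at the cost of a term that can be estimated from data.

**Lemma 4.2 (Decomposition).** Let $(s,k,\varepsilon)$ be a rung. For every $\pi\in\Pi$ there are $P\in M_k$ and $g$ with $\|g\|_w\le1$ such that
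$$\Big|V_f(\pi)-V_f(P)-\frac{\varepsilon}{\sqrt s}\langle g,f\rangle_w\Big|\le\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{2}$$
If $s\ge1$, one may take $g=0$.

Given samples $(z_t,r_t)_{t\le n}$, we estimate $\langle g,f\rangle_w$ by
$$\widehat L_k(g)=\frac1{n\lambda}\sum_{t=1}^n\psi\big(\lambda g(z_t)r_t\big),\qquad\lambda=\sqrt{\frac{k+1}n},\qquad\psi(u)=\operatorname{sign}(u)\log\Big(1+|u|+\frac{u^2}2\Big).$$

**Algorithm 1.** *Input:* $(w,Q)$, a ladder, and a budget $n$.

1. For each $j$ and $\pi$, let $(P_{j,\pi},g_{j,\pi})$ satisfy (2) for rung $j$, with $g_{J,\pi}=0$.
2. Draw $z_1,\dots,z_n$ i.i.d. from $w$ and observe their rewards in one batch.
3. Set $U_{-1}\equiv0$. For $j=0,\dots,J$, set
$$U_j(\pi)=\mathbb E_{\pi'\sim P_{j,\pi}}U_{j-1}(\pi')+\frac{\varepsilon_j}{\sqrt{s_j}}\,\widehat L_{k_{j+1}}(g_{j,\pi}),$$
omitting the last term when $j=J$.
4. Return $\hat\pi\in\arg\max_\pi U_J(\pi)$.

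**Lemma 4.3 (Ladder bound).** For every $f\in\mathcal F$, Algorithm 1 satisfies
$$\mathbb E\,R_f(\hat\pi)\le2\sum_{j=0}^J\varepsilon_j+4\sum_{j=0}^{J-1}\varepsilon_j\sqrt{\frac{k_{j+1}+1}{n\,s_j}}.$$

**Theorem 4.4.** For every instance and every integer $T\ge1$,
$$\mathcal D_T\ \le\ \mathsf R^1(T)\ \le\ (60+7\log T)\,\mathcal D_T .$$
The same inequalities hold for $\mathsf R^1_{\rm pas}(T)$ and $\mathcal D_{T,\rm pas}$. The upper bounds are attained by Algorithm 1 with a minimizer of (1).

*Proof sketch.* A minimizer of (1) supplies a rung $(s,Ts/2,\mathcal D_T)$ for every $s$. Lemma 4.2 replaces a policy by a mixture that is closer to $Q$, and repeating this at geometrically decreasing values of $s$ ends at $Q$ itself. The correction at scale $s$ has variance of order $\mathcal D_T^2/(Ts)$. It only needs to be accurate on average over mixtures within divergence $O(Ts)$ of $Q$. The two factors of $Ts$ cancel, so each of the $O(\log T)$ scales costs $O(\mathcal D_T)$. The full proof is in Appendix A.1. $\square$

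Two features of the algorithm are worth noting.

- **No burn-in.** The guarantee holds at every budget, including budgets below the dimension.
- **Noise.** Lemma 4.3 needs only centered noise of variance at most one.

The objective of Brunskill, Karmarkar and Li arises from one choice of $Q$ in (1), namely the greedy policy for a Gaussian parameter. For features $\phi(x,a)$ spanning $\mathbb R^d$, let $\Sigma_w=\mathbb E_w\phi\phi^\top$. Without regularization, their design value is $\mathcal C_{\mathcal B}=\inf_w\mathbb E_{x\sim p}\max_a\|\phi(x,a)\|^2_{\Sigma_w^{-1}}$.

**Corollary 4.5.** If every $f\in\mathcal F$ is linear in $\phi$, then $\mathcal D_T\le\sqrt{\min\{2\log K,d\}\,\mathcal C_{\mathcal B}/T}$.

## 5 ACTIVE VS PASSIVE SAMPLING

By Theorem 4.4, the ratio $\mathcal D_{T,\rm pas}/\mathcal D_T$ measures the value of choosing contexts in one batch. Duality makes the comparison more explicit. For a finitely supported prior $\mu$ on $\mathcal F$, define the active and passive signal strengths
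$$v(\mu)=\max_x\max_a\mathbb E_{f\sim\mu}f(x,a)^2,\qquad v_{\rm pas}(\mu)=\mathbb E_{x\sim p}\max_a\mathbb E_{f\sim\mu}f(x,a)^2 .$$
Let
$$\mathcal E_T=\sup_\mu\ \min\Big\{\mathbb E\,R_f(\pi):\ f\sim\mu,\ \ I(f;\pi)\le\tfrac T2v(\mu)\Big\},$$
where the minimum is over joint laws of $(f,\pi)$ and $I$ is mutual information. Define $\mathcal E_{T,\rm pas}$ with $v_{\rm pas}$ in place of $v$.

**Theorem 5.1.** There is an absolute constant $C$ such that, for every instance and every integer $T\ge1$,
$$\mathcal E_T\le\mathsf R^1(T)\le C\log^{3/2}(2T)\,\mathcal E_T .$$
The same inequalities hold for the passive quantities.

Roughly, the one-batch sample complexity is the largest ratio, over priors, of the information needed to specify a good policy to the signal strength. An active learner gets the signal of the best context, and a passive learner gets that of an average context.

The gain from choosing contexts also has a universal limit, even when they are chosen adaptively.

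**Corollary 5.2.** For all $n,T\ge1$, $\ \mathsf R^1_{\rm pas}(n)\le2\,\mathsf R^{\rm ad}(T)+8\sqrt{K(T/2+1)/n}$.

Thus if an active learner reaches regret $\varepsilon$ with $T$ samples, a passive one reaches $3\varepsilon$ with $O(KT/\varepsilon^2)$.

## 6 BATCHED VS ADAPTIVE SAMPLING

**Theorem 6.1 (Square law).** For every instance and every integer $T\ge1$,
$$\mathsf R^1(T^2)\le42\,\mathsf R^{\rm ad}(T).$$
If $\mathcal F=\{\phi^\top\theta:\|\theta\|_1\le1\}$ with features in $[-1,1]^d$, then $T^2$ may be replaced by $\lceil4T^{3/2}\sqrt{\log2d}\rceil$. Both statements also hold with passive sampling on both sides.

*Proof sketch.* Run the adaptive algorithm on pure noise and use its query distribution $w_0$ as the design. If $\|f\|_{w_0}^2\le1/(4T)$, the algorithm can hardly distinguish $f$ from $-f$, so every policy must be nearly optimal for $f$. This gives a bottom rung. Each query contributes at most $1/2$ to the divergence, which gives a top rung with $k=T/2$. With only these two rungs, Lemma 4.3 requires $n\approx k/s_0\approx T^2$. $\square$

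Together with Theorem 4.4, this places $\mathsf R^{\rm ad}(T)$ between $\mathcal D_{T^2}/42$ and $(60+7\log T)\mathcal D_T$. For $\ell_1$ classes, a version of the conversion is computationally efficient.

**Corollary 6.2.** For the $\ell_1$ class of Theorem 6.1, any adaptive algorithm with $T$ queries and worst-case regret $\varepsilon$ yields a one-batch algorithm with $n=\lceil T^2\log2d\rceil$ queries and regret $O(\varepsilon)$. Its computation consists of $n$ simulated runs of the adaptive algorithm and one convex quadratic program.

We next show that the square is necessary. The hard instances are linear, with an $\ell_1$ constraint in exponentially many dimensions.

**Definition 6.3 (Probe instance).** Fix a finite set $\Omega$, a set of *probes* $\mathcal V\subseteq\{0,1\}^\Omega$, a scale $\kappa\in(0,1]$, and a subset $\Theta$ of the unit $\ell_1$ ball of $\mathbb R^\Omega$. The contexts are the probes and the *targets* $x\in\{\pm1\}^\Omega$. The distribution $p$ spreads mass $1/2$ uniformly over each kind. The actions are $\pm1$, and the reward functions are
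$$f_\theta(v,a)=v^\top\theta,\qquad f_\theta(x,a)=\kappa\,a\,x^\top\theta,\qquad\theta\in\Theta .$$

Regret is incurred only at targets, but for small $\kappa$ nearly all information comes from probes.

**Theorem 6.4.** Let $q\ge64$ and $16\le m\le q$ be powers of two. There is a probe instance, with $\Theta$ the full $\ell_1$ ball, and a budget $T=O(q^3m^{-2}\log^2q)$ such that
$$\mathsf R^{\rm ad}(T)\le\frac3q\sqrt{\frac mq},\qquad\mathsf R^{m/2}\big(\lfloor mq/24\rfloor\big)\ge\frac1{3q}.$$

Take $m/q$ to be a small constant. Then $\Omega(T^2/\log^4T)$ samples in $\Omega(T/\log^2T)$ batches fall short of $T$ adaptive samples by any prescribed constant factor in regret. In the worst case, almost linearly many batches therefore have the same exponent as one.

Both structural assumptions in Theorem 6.1 are needed.

**Proposition 6.5.** Let $m\ge8$ and $1/\alpha\ge1$ be integers, and put $\kappa=2^{-m/2}$. There are two probe instances, one with a convex class and one with a symmetric class, on each of which
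$$\mathsf R^{\rm ad}(T)\le3\kappa\sqrt\alpha\ \ \text{for some }T=O\big(m\alpha^{-3}\log(m/\alpha)\big),\qquad\mathsf R^1(2^{m-4})\ge\kappa/3 .$$

## 7 DISCUSSION

For convex symmetric reward classes, one convex program determines what a planned experiment can achieve, with or without control over contexts. The same program determines the sample complexity of sequential experiments up to a square.

There are three limitations. First, (1) and Algorithm 1 range over all policies, so Theorem 4.4 is a statistical result and does not give a polynomial-time algorithm. It would be useful to find tractable families of priors $Q$, like the Gaussian one behind Corollary 4.5, for other classes. Second, we do not know whether the logarithmic factors in Theorems 4.4 and 5.1 are necessary. Third, the guarantees adapt to $p$ and $\mathcal F$, but they are worst-case over $f$ and do not exploit large reward gaps.

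## A OMITTED PROOFS

Appendix A.1 proves the results of Section 4, and A.2 those of Section 5. Appendices A.3 and A.4 prove the upper and lower bounds of Section 6. We use three standard facts.

- *Pinsker's inequality:* $\mathrm{tv}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
- *The Gibbs formula:* $\max_P[\mathbb E_Pu-\mathrm{KL}(P\|Q)]=\log\mathbb E_Qe^u$.
- *The minimax theorem* (Fan, 1953): if a function is convex and continuous in a variable ranging over a compact convex set, and affine in a second variable ranging over a convex set, then the minimum over the first and the supremum over the second commute.

### A.1 Proof of Theorem 4.4

**Proof of Lemma 4.2.** Let $\Gamma(f;P,g)$ be the expression inside the absolute value in (2). It is linear in $f$ and affine in $(P,g)$. Regard $g$ as a function on the support of $w$, so that $(P,g)$ ranges over a compact convex set.

Fix $f\in\mathcal F$. If $\|f\|_w^2\le s$, take $P$ from the rung and $g=0$. Then $\Gamma\le R_f(P)\le\varepsilon$.

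Otherwise, put $t=\sqrt s/\|f\|_w<1$. Since $\mathcal F$ is convex and contains $0$, we have $tf\in\mathcal F$. Take the $P$ that the rung gives for $tf$, and take $g=f/\|f\|_w$. Regret is positively homogeneous in $f$, so
$$V_f(\pi)-V_f(P)\le R_f(P)\le\frac\varepsilon t=\frac\varepsilon{\sqrt s}\langle g,f\rangle_w ,$$
and $\Gamma\le0$.

By the minimax theorem, a single pair $(P,g)$ has $\Gamma\le\varepsilon$ for all $f\in\mathcal F$. Replacing $f$ by $-f$ gives (2). If $s\ge1$, only the first case occurs, so the argument applies with $g$ fixed at $0$. $\square$

**Lemma A.1.** Let $(g_\pi)_{\pi\in\Pi}$ be fixed functions with $\|g_\pi\|_w\le1$. Let the $z_t$ be i.i.d. from $w$, and put $\xi(\pi)=\widehat L_k(g_\pi)-\langle g_\pi,f\rangle_w$. Then
$$\mathbb E\sup_{P\in M_k}\mathbb E_{\pi\sim P}|\xi(\pi)|\le2\sqrt{(k+1)/n}.$$

*Proof.* For every real $u$ we have $e^{\psi(u)}\le1+u+u^2/2$. For $u\ge0$ this is an equality. For $u<0$ it follows from $(1+u+u^2/2)(1-u+u^2/2)=1+u^4/4\ge1$. Since $\psi$ is odd and $\mathbb E[r_t^2\mid z_t]\le2$,
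$$\mathbb E\,e^{\pm\psi(\lambda g_\pi(z_t)r_t)}\le1\pm\lambda\langle g_\pi,f\rangle_w+\lambda^2\le e^{\pm\lambda\langle g_\pi,f\rangle_w+\lambda^2}.$$
Independence gives $\mathbb E\,e^{n\lambda|\xi(\pi)|}\le2e^{n\lambda^2}$. By the Gibbs formula, every $P\in M_k$ satisfies
$$n\lambda\,\mathbb E_P|\xi|\le k+\log\mathbb E_Qe^{n\lambda|\xi|}.$$
By Jensen's inequality, the right side has expectation at most $k+\log2+n\lambda^2\le2(k+1)$. Divide by $n\lambda=\sqrt{n(k+1)}$. $\square$

**Proof of Lemma 4.3.** Define
$$\delta_j(\pi)=U_j(\pi)-V_f(\pi)+V_f(Q),\qquad E_j=\sup_{P\in M_{k_j}}|\mathbb E_P\delta_{j-1}|.$$
Since $M_0=\{Q\}$ and $U_{-1}\equiv0$, we have $E_0=0$. For $j<J$, let $\xi_j(\pi)$ be the error of $\widehat L_{k_{j+1}}(g_{j,\pi})$, and let $\xi_J=0$. Step 3 and (2) give
$$|\delta_j(\pi)|\le|\mathbb E_{P_{j,\pi}}\delta_{j-1}|+\varepsilon_j+\frac{\varepsilon_j}{\sqrt{s_j}}|\xi_j(\pi)|\le E_j+\varepsilon_j+\frac{\varepsilon_j}{\sqrt{s_j}}|\xi_j(\pi)|.$$
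For $j<J$, average over $P\in M_{k_{j+1}}$, take the supremum, and apply Lemma A.1:
$$\mathbb E\,E_{j+1}\le\mathbb E\,E_j+\varepsilon_j+2\varepsilon_j\sqrt{\frac{k_{j+1}+1}{ns_j}}.$$
For $j=J$ we get $\max_\pi|\delta_J(\pi)|\le E_J+\varepsilon_J$. Since $\hat\pi$ maximizes $U_J$, its regret is at most $2\max_\pi|\delta_J(\pi)|$. Summing over $j$ proves the lemma. $\square$

To construct bottom rungs, define $\operatorname{osc}(f)=\max_\pi V_f(\pi)-\min_\pi V_f(\pi)$. This bounds the regret of every policy.

**Lemma A.2.** Suppose that $R_f(P_+)\le\varepsilon$ and $R_{-f}(P_-)\le\varepsilon$. Suppose also that each of $P_\pm$ is within divergence $1/8$, in either direction, of a common distribution. Then $\operatorname{osc}(f)\le4\varepsilon$.

*Proof.* Pinsker's inequality gives $\mathrm{tv}(P_+,P_-)\le1/2$. Every policy satisfies $R_f(\pi)+R_{-f}(\pi)=\operatorname{osc}(f)$. Hence
$$2\varepsilon\ge\sum_\pi\min\{P_+(\pi),P_-(\pi)\}\operatorname{osc}(f)\ge\tfrac12\operatorname{osc}(f).\qquad\square$$

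**Proof of Theorem 4.4.** For a one-batch algorithm, Lemma 3.1 shows that $P_f$ is feasible in (1) for the pair $(w_0,P_0)$. This proves the lower bound.

For the upper bound, let $(w,Q)$ minimize (1), and put $\varepsilon=\mathcal D_T$ and $\ell=\lceil\log_4T\rceil$. If $\|f\|_w^2\le1/(4T)$, Lemma A.2 applies to the distributions that (1) provides for $\pm f$. Therefore
$$\Big(\frac1{4T},\,0,\,4\varepsilon\Big),\qquad\text{followed by}\qquad\Big(\frac{4^{j-1}}T,\,\frac{4^{j-1}}2,\,\varepsilon\Big)\ \ \text{for }j=1,\dots,\ell+1,$$
is a ladder. With $n=T$, the ratio $(k_{j+1}+1)/(ns_j)$ equals $6$ for $j=0$ and is at most $3$ for $j\ge1$. Lemma 4.3 bounds the regret by
$$\big(10+2\ell+16\sqrt6+4\sqrt3\,\ell\big)\varepsilon\le(60+7\log T)\,\varepsilon .$$

In the passive case, every algorithm has a design $w_0$ with context marginal $p$. Conversely, any such design can be sampled passively by drawing $a_t\sim w(\cdot\mid x_t)$. The same proof therefore applies. $\square$

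**Proof of Corollary 4.5.** Fix $w$ with $\Sigma_w$ invertible, and let $\zeta\sim\mathcal N(0,(T\Sigma_w)^{-1})$. Let $Q$ be the law of the greedy policy for the parameter $\zeta$. For $f=\phi^\top\theta$, let $P$ be the law of the greedy policy for $\theta+\zeta$. Data processing gives $\mathrm{KL}(P\|Q)\le\frac T2\theta^\top\Sigma_w\theta=\frac T2\|f\|_w^2$.

If $a^\star$ is optimal at $x$, the greedy action loses at most $\max_a\phi(x,a)^\top\zeta-\phi(x,a^\star)^\top\zeta$. The second term has mean zero. By the Gaussian maximal inequality or by Cauchy–Schwarz, the first has mean at most
$$\sqrt{\min\{2\log K,d\}/T}\ \max_a\|\phi(x,a)\|_{\Sigma_w^{-1}}.$$
Average over $x$, apply Jensen's inequality, and take the infimum over $w$. $\square$

### A.2 Proofs for Section 5

**Proof of Theorem 5.1.** The maximum of $\mathbb E_\mu\|f\|_w^2$ over all designs is $v(\mu)$, and over passive designs it is $v_{\rm pas}(\mu)$. One argument therefore covers both cases. By Theorem 4.4, it suffices to prove
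$$\mathcal E_T\le\mathcal D_T\le O\big(\sqrt{\log2T}\big)\,\mathcal E_T .$$

For the first inequality, take a minimizer $(w,Q)$ of (1). Given $f\sim\mu$, draw $\pi$ from the distribution $P$ that (1) assigns to $f$. Then $I(f;\pi)\le\mathbb E_\mu\mathrm{KL}(P\|Q)\le\frac T2v(\mu)$, and the expected regret is at most $\mathcal D_T$.

For the second inequality, fix $\varepsilon>\mathcal E_T$ and $k>0$, and set
$$\Phi(w,Q;f)=\min_P\Big[\frac{R_f(P)}\varepsilon+\frac{\mathrm{KL}(P\|Q)}k\Big]-\frac T{2k}\|f\|_w^2 .$$
By the Gibbs formula, the minimum equals $-k^{-1}\log\mathbb E_Qe^{-kR_f(\pi)/\varepsilon}$. Thus $\Phi$ is convex and continuous in $(w,Q)$.

Given $\mu$, choose $w$ attaining $v(\mu)$. Let $Q$ be the policy marginal of the optimal joint law in the definition of $\mathcal E_T$. Taking $P$ to be the conditional law of $\pi$ given $f$ shows that $\mathbb E_\mu\Phi\le1$. By the minimax theorem, one pair $(w,Q)$ has $\Phi\le1$ for all $f$. For this pair,
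$$\tfrac T2\|f\|_w^2\le k\quad\Longrightarrow\quad\text{some }P\text{ has }R_f(P)\le2\varepsilon\text{ and }\mathrm{KL}(P\|Q)\le2k.\tag{3}$$

Let $(w^{(j)},Q^{(j)})$ satisfy (3) for $k_j=4^j/16$, where $0\le j\le J=\lceil\log_48T\rceil$. Note that $k_J\ge T/2$. Define
$$w=\frac1{J+1}\sum_{j=0}^Jw^{(j)},\qquad Q=2^{-J}Q^{(0)}+\sum_{j=1}^J2^{-j}Q^{(j)}.$$
For $f\in\mathcal F$, put $y=\frac T2(J+1)\|f\|_w^2$. Then $y\ge\frac T2\|f\|^2_{w^{(j)}}$ for every $j$.

- If $y\le k_0$, apply (3) with $j=0$ to $\pm f$. Lemma A.2 gives $R_f(Q)\le\operatorname{osc}(f)\le8\varepsilon$.
- Otherwise, let $j\ge1$ be the least index with $y\le k_j$, or let $j=J$ if there is none. Then (3) applies at level $j$, and $k_j\le4y$. It gives $P$ with $R_f(P)\le2\varepsilon$ and $\mathrm{KL}(P\|Q)\le2k_j+j\log2\le5k_j\le20y$.

Hence $\mathcal D_{cT}\le8\varepsilon$ for $c=20(J+1)$. Finally, applying (1) at budget $cT$ to $f/\sqrt c$ shows that $\mathcal D_T\le\sqrt c\,\mathcal D_{cT}$. $\square$

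**Proof of Corollary 5.2.** Take an adaptive active algorithm with worst-case regret $\varepsilon$, and let $Q=P_0$. Lemma 3.1 gives $\mathrm{KL}(P_f\|Q)\le T/2$, so $(1,T/2,\varepsilon)$ is a rung for every design.

For $w(x,a)=p(x)/K$, we have $\operatorname{osc}(f)\le2\mathbb E_x\max_a|f(x,a)|\le2\sqrt K\|f\|_w$. Thus $(s,0,2\sqrt{Ks})$ is a rung for every $s>0$. Apply Lemma 4.3 to these two rungs and let $s\to0$. $\square$

### A.3 Proof of the square law

**Proof of Theorem 6.1.** Take an adaptive algorithm with $T$ queries and worst-case regret $\varepsilon$, and let $w=w_0$. If the algorithm is passive, so is $w$. Lemma 3.1 gives $\mathrm{KL}(P_0\|P_{\pm f})\le\frac T2\|f\|_w^2$. By Lemma A.2,
$$f\in\mathcal F,\ \ \|f\|_w^2\le\frac1{4T}\quad\Longrightarrow\quad\operatorname{osc}(f)\le4\varepsilon.\tag{4}$$

Suppose that some $Q$ satisfies $\mathrm{KL}(P_f\|Q)\le\gamma$ for all $f\in\mathcal F$. Then $(1/(4T),0,4\varepsilon)$ and $(1,\gamma,\varepsilon)$ form a ladder. For $n\ge T(\gamma+1)$, Lemma 4.3 bounds the regret by
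$$10\varepsilon+16\varepsilon\sqrt{4T(\gamma+1)/n}\le42\varepsilon .$$
The choice $Q=P_0$ gives $\gamma=T/2$. This proves the first claim for $T\ge2$, and the case $T=1$ is trivial.

For the $\ell_1$ class we use Maurey's argument (Pisier, 1981). Let $G$ be the set of averages of $i$ signed feature coordinates, so that $|G|\le(2d)^i$. Let $Q$ be the uniform mixture of the laws $P_g$ for $g\in G$.

Each $f\in\mathcal F$ is the mean of a random signed coordinate. Averaging $i$ independent copies shows that some $g\in G$ has $\|f-g\|_{w_f}^2\le1/i$. By Lemma 3.1,
$$\mathrm{KL}(P_f\|Q)\le\log|G|+\mathrm{KL}(P_f\|P_g)\le i\log2d+\frac T{2i}.$$
If $\log2d\le T$, take $i=\lceil\sqrt{T/(2\log2d)}\rceil$. Otherwise use $\gamma=T/2$. In both cases $\gamma+1\le4\sqrt{T\log2d}$. $\square$

**Proof of Corollary 6.2.** To sample from $w=w_0$, simulate the adaptive algorithm on pure noise and select one of its queries uniformly. Query $n$ independent such pairs, compute the least-squares fit $\hat f\in\mathcal F$, and return its greedy policy.

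The regret is at most $\operatorname{osc}(f-\hat f)$. Since $(f-\hat f)/2\in\mathcal F$, (4) and homogeneity give
$$\operatorname{osc}(f-\hat f)\le8\varepsilon\max\big\{1,\sqrt T\|f-\hat f\|_w\big\}.$$
Let $\eta_t$ be the noise and $\widehat\Sigma$ the empirical second-moment matrix of the features. The parameters of $f$ and $\hat f$ differ by at most $2$ in $\ell_1$ norm. The basic least-squares inequality therefore gives
$$\|f-\hat f\|_w^2\le4\Big\|\frac1n\sum_t\eta_t\phi(z_t)\Big\|_\infty+4\max_{i,j}\big|(\Sigma_w-\widehat\Sigma)_{ij}\big|.$$
By the sub-Gaussian maximal inequality, the right side has expectation $O(\sqrt{\log(2d)/n})=O(1/T)$. $\square$

### A.4 Proofs of the separations

**Lemma A.3.** In a probe instance, the following hold.

(i) The greedy policy for $\hat\theta$ has regret at most $\kappa\|\hat\theta-\theta\|_2$.

(ii) Suppose that $\Theta$ contains every basis vector $e_\omega$. Consider deterministic $B$-batch strategies that make at most $n$ probes and receive the exact answers $v(\omega)$. Suppose that for each such strategy, the answer sequence takes at most $|\Omega|/256$ values on some set containing at least $15/16$ of $\Omega$. If $\kappa\sqrt n\le1/4$, then $\mathsf R^B(n)\ge\kappa/3$.

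*Proof.* (i) A wrong action at a target $x$ costs $2\kappa|x^\top\theta|\le2\kappa|x^\top(\theta-\hat\theta)|$. Targets have total mass $1/2$, and $\mathbb E|x^\top u|\le\|u\|_2$ for a uniform target $x$.

(ii) Let $\omega$ be uniform and $\theta=e_\omega$. A policy has regret $\frac\kappa2(1-c_\pi(\omega))$, where $c_\pi(\omega)=\mathbb E_x[\pi(x)x_\omega]$. Bessel's inequality gives $\sum_\omega c_\pi(\omega)^2\le1$.

Replace the mean rewards of target queries by zero. By Lemma 3.1 and Pinsker's inequality, this changes $\mathbb E|c_{\hat\pi}(\omega)|$ by at most $\kappa\sqrt n/2\le1/8$.

Now condition on the internal randomness and on the noise sequence. The algorithm becomes a deterministic strategy whose output is a function of the exact probe answers. On the set in the hypothesis it has at most $|\Omega|/256$ outputs, so the sum of $c_{\hat\pi}(\omega)^2$ over that set is at most $|\Omega|/256$. By Cauchy–Schwarz, $\mathbb E|c_{\hat\pi}(\omega)|\le1/16+1/16$. The original regret is therefore at least $\frac\kappa2\cdot\frac34\ge\kappa/3$. $\square$

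**Proof of Theorem 6.4.** Let $\Omega=\mathbb F_q^m$, $\kappa=1/q$ and $\alpha=m/q$. View $\omega\in\Omega$ both as a string of $m\log_2q$ bits and as the polynomial $h_\omega(\sigma)=\sum_{i=1}^m\omega_i\sigma^{m-i}$. For $\sigma,b\in\mathbb F_q$ and each bit string $u$ of length at most $m\log_2q$, define the probe
$$v_{\sigma,b,u}(\omega)=\mathbf 1\{h_\omega(\sigma)=b\text{ and }u\text{ is a prefix of }\omega\}.$$

*Adaptive upper bound.* To *measure* a probe, average $O(\alpha^{-2}\log q)$ of its rewards and clip the result to $[-1,1]$. The algorithm is as follows.

1. Draw $\sigma$ uniformly and measure $v_{\sigma,b,\emptyset}$ for every $b$. Keep the $1/\alpha$ values of $b$ with the largest absolute measurements.
2. For each kept $b$, grow $u$ one bit at a time. Measure both extensions and follow the one with the larger absolute measurement.
3. If the resulting full string $u$ has $h_u(\sigma)=b$, its probe is $e_u$. In that case set $\hat\theta_u$ to its measurement. Set all other coordinates to zero.

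This makes $q(1+2\log_2q)$ measurements, so $T=O(q\alpha^{-2}\log^2q)$. With probability at least $1-\alpha^2/4$, all measurements are accurate to within $\alpha$. Assume this event.

Let $C_\omega$ be the sum of $|\theta_{\omega'}|$ over all $\omega'\ne\omega$ with $h_{\omega'}(\sigma)=h_\omega(\sigma)$. We claim that $\omega$ is found whenever $|\theta_\omega|>2C_\omega+3\alpha$. In Step 1, the measurement for $b=h_\omega(\sigma)$ exceeds $2\alpha$ in absolute value. Since $\|\theta\|_1\le1$, fewer than $1/\alpha$ measurements do so, and $b$ is kept. In Step 2, the correct extension measures at least $|\theta_\omega|-C_\omega-\alpha$ in absolute value, and the incorrect one at most $C_\omega+\alpha$. This proves the claim.

At most $1/\alpha$ coordinates are found, each with error at most $\alpha$. Hence
$$\|\hat\theta-\theta\|_2^2\le\alpha+\sum_\omega|\theta_\omega|(2C_\omega+3\alpha).$$
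Distinct polynomials agree at fewer than $m$ points, so $\mathbb E\,C_\omega\le\alpha$, and the right side has expectation at most $6\alpha$. Outside the accuracy event, the squared error is at most $4/\alpha$. Thus $\mathbb E\|\hat\theta-\theta\|_2^2\le7\alpha$, and Lemma A.3(i) gives regret at most $3\kappa\sqrt\alpha$.

*Batched lower bound.* Put $\rho=m/2$ and $n=\lfloor mq/24\rfloor$. Fix a deterministic strategy with at most $\rho$ batches and $n$ probes, and let $\omega$ be uniform. We compute the strategy's answers using a referee who performs equality tests and reads one symbol of $\omega$ per batch.

The referee knows the first $j$ symbols of $\omega$ and the values of $h_\omega$ on a set $S$. Initially $j=0$ and $S=\emptyset$. It processes each probe $(\sigma,b,u)$ of a batch as follows.

- If $\sigma\notin S$, it tests whether $h_\omega(\sigma)=b$. On success it adds $\sigma$ to $S$.
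- While $u$ contains at least $j+1$ complete symbols and agrees with the $j$ known ones, it tests whether $\omega_{j+1}=u_{j+1}$. On success it increments $j$. On failure it moves to the next probe.

At the end of the batch, it reads $\omega_{j+1}$ and increments $j$. Each string $u$ in the batch has then been refuted or is shorter than the known prefix, so all answers are determined. Each probe causes at most two failed tests.

Stop the referee if it reaches $\rho$ successes. It then performs at most $2n+\rho$ tests, and before each one $j+|S|\le2\rho-1=m-1$. By polynomial interpolation, any $j'$ leading coefficients and any $m-j'$ evaluations at distinct points are linearly independent functionals of $\omega$. Every test therefore concerns a functional that is independent of the known ones.

Fix a set $H\subseteq[2n+\rho]$ of size $\rho$. Consider the scripted run that declares success exactly at the test positions in $H$, while performing reads truthfully. Conditional on the earlier reads and on the truth of the earlier declared equalities, $\omega$ is uniform on the affine subspace they define. The next declared equality thus holds with probability $1/q$, and all $\rho$ hold with probability at most $q^{-\rho}$. If the true run has its $\rho$ successes at $H$, then it coincides with the scripted run and all these equalities hold.

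Since $q\ge64$,
$$\sum_{i\le\rho}\binom{2n+\rho}i\le\Big(\frac{e(2n+\rho)}\rho\Big)^\rho\le\big(e(q/6+1)\big)^\rho\le(q/2)^\rho .$$
A union bound over $H$ shows that the referee is stopped with probability at most $2^{-\rho}\le1/16$.

If the referee is not stopped, all answers are determined by the positions of the successes and by at most $\rho$ symbols read. The number of possible answer sequences is then at most
$$(q/2)^\rho q^\rho=2^{-\rho}|\Omega|\le|\Omega|/256.$$
Finally, $\kappa\sqrt n\le1/\sqrt{24}\le1/4$, so Lemma A.3(ii) applies. $\square$

**Proof of Proposition 6.5.** Let $\Omega=\{0,1\}^{2m}$, with probes $v_u(\omega)=\mathbf 1\{u\text{ is a prefix of }\omega\}$. Take $\Theta=\Delta^\Omega$, which is convex, or $\Theta=\Delta^\Omega\cup(-\Delta^\Omega)$, which is symmetric.

In one batch of $n=2^{m-4}$ probes, all probes longer than $m$ bits answer zero on at least $15/16$ of $\Omega$. On that set the answers depend only on the first $m$ bits, so they take at most $2^m\le|\Omega|/256$ values. Also $\kappa\sqrt n=1/4$. Lemma A.3(ii) gives the lower bound.

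The adaptive algorithm descends the prefix tree. At each depth it measures the children of the retained prefixes, and retains the $1/\alpha$ with the largest absolute measurements, or all of them if there are fewer. It sets $\hat\theta$ to the measured values on the retained leaves and to zero elsewhere. There are $O(m/\alpha)$ measurements. With $O(\alpha^{-2}\log(m/\alpha))$ rewards for each, all are accurate to within $\alpha$ with probability at least $1-\alpha^2/4$.

The coordinates of $\theta$ share a sign, so $|v_u^\top\theta|\ge|\theta_\omega|$ for every prefix $u$ of $\omega$. On the accuracy event, fewer than $1/\alpha$ prefixes at any depth measure more than $2\alpha$ in absolute value. Every $\omega$ with $|\theta_\omega|>3\alpha$ is therefore retained. As in the preceding proof, $\mathbb E\|\hat\theta-\theta\|_2^2\le\alpha+3\alpha+\alpha$. Lemma A.3(i) completes the proof. $\square$
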